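# The Duality Gap of the K-Median Problem on a Random Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

The strong linear programming relaxation of the k-median problem can have an arbitrarily large gap on a tree. We ask when rounding up its value gives the integer optimum on a uniformly random labelled tree with n nodes and unit edge lengths. Let k be drawn uniformly from 1,…,K, where K→∞. We prove that rounding up is correct with probability tending to 1 if and only if K/n^{3/5}→∞. When k/n→α, we find the limit law of the gap for almost every α. The marginal value of a median tends to a rational number, which is a devil's staircase as a function of α. If its denominator is q, the gap is asymptotically uniform on {0, 1/q, …, (q−1)/q}.

## 1. Introduction

Exact methods for the k-median problem rely on the lower bound given by the strong relaxation. With integer distances this bound can be rounded up, so a gap below 1 is as good as no gap. This paper determines when that happens on a typical tree.

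Let T be a tree with node set V, |V|=n, and let d(i,j) be the number of edges between i and j.

**Integer Program Formulation:**

$$Z_{IP}(k)=\min\sum_{i,j\in V} d(i,j)x_{ij}$$

subject to

$$\sum_j x_{ij}=1,\qquad \sum_j y_j=k,\qquad 0\le x_{ij}\le y_j\le 1,\qquad x,y\text{ integral}.$$

Omitting integrality gives the linear program, with value $Z_{LP}(k)$. Put $\Delta(k)=Z_{IP}(k)-Z_{LP}(k)$. Then $Z_{IP}(k)=\lceil Z_{LP}(k)\rceil$ exactly when Δ(k)<1.

Kolen [7] showed that there is no gap on a tree if the cardinality constraint is replaced by fixed charges. Ahn [1] exhibits two kinds of behaviour for the k-median problem. On a tree with p spokes of length two and 2≤k<p, the multiplier of the cardinality constraint is 2+1/(p−1) and the gap is (k−1)/(p−1)<1. Adding leaves makes the gap unbounded. Mestre [8] gives worst-case bounds for the related partial covering problem. The closest work is that of Ahn, Cooper, Cornuéjols and Frieze [2], who showed that a random tree typically has a gap for at least cn values of k.

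We decide which of the two behaviours in [1] is typical.

- Theorem 10 gives the limit law of the gap when k/n→α, for almost every α. It replaces the bound of [2] by an asymptotic count, and shows that all but o(n) of the gaps are smaller than 1.
- Theorem 12 shows that, for k uniform in {1,…,K} and K→∞, the threshold for rounding up is K=n^{3/5}. Below it, the gap is at most of order n^{3/2}/K^{5/2} in probability, and has this order with probability bounded away from zero.

Three ideas are borrowed. Repairing a fractional solution with moves of small reduced cost is familiar from random integer programs [5]. Our lower bound is an isolation argument in the spirit of [9]. The pattern in Proposition 2 is the one behind the devil's staircase of one-dimensional lattice models [4].

## 2. Structural Analysis

In this section T is a fixed tree. For a nonempty set S of medians let $\mathrm{cost}(S)=\sum_v d(v,S)$. Each node is served by one nearest median. For a price λ>0 define

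$$F(\lambda)=\min_S\{\mathrm{cost}(S)+\lambda|S|\}.$$

The *excess* of S is cost(S)+λ|S|−F(λ), and S is *optimal* at λ if its excess is zero. Let κ⁻(λ) and κ⁺(λ) be the least and greatest sizes of an optimal set. They are the one-sided derivatives of the concave function F.

We call J(λ)=κ⁺(λ)−κ⁻(λ) the *jump* at λ, and call λ a *breakpoint* if J(λ)>0. The intervals [κ⁻(λ),κ⁺(λ)] cover [1,n] and have disjoint interiors. Costs are integers, so a breakpoint is rational and its denominator divides its jump.

**Lemma 1:** If κ⁻(λ)≤k≤κ⁺(λ), then $Z_{LP}(k)=F(\lambda)-\lambda k$, and Δ(k) is the least excess of a set of k medians.

**Proof:** By Kolen's theorem [7], the linear program without the cardinality constraint, and with $\lambda\sum y_j$ added to the objective, has value F(λ). Hence $Z_{LP}(k)\ge F(\lambda)-\lambda k$. A convex combination of a smallest and a largest optimal set attains this bound. //

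**Definition 1:** Fix an interval of prices Λ=[λ₀,λ₁]. A node is *forced* if it belongs to every optimal set at every price in Λ. Let H be the set of forced nodes. A *block* is a component of T−H. A *branch* is a component of T−g for a single forced node g.

A block or branch R has its own problem, in which the neighbours of R outside R are free medians. We write $\mathrm{cost}_R,\kappa_R^\pm,J_R$ for that problem. No node needs to be served across a median. So, for λ∈Λ, the optimal sets of T consist of H and an arbitrary optimal set in each block. Thus the jump of T, or of a branch, is the sum of the jumps of its blocks. For a block B put $X_B=\kappa_B^+(\lambda_0)$. Then

$$\sum_{\lambda\in\Lambda}J_B(\lambda)\le X_B. \tag{1}$$

Suppose Λ=[2,A] with A an integer, and call a node with at least A pendant leaves a *hub*. Every hub is forced. Indeed, if it is not a median, each of its leaves contributes at least 2 to the objective. Opening the hub and closing its leaves then changes the objective by at most λ−A−1<0.

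The spokes of [1] give the breakpoints 2+1/(p−1). We now find all possible breakpoints. Let

$$\mathcal U=\{1\}\cup(\mathbb Q\cap[2,\infty)),$$

and let {x} denote the fractional part of x.

**Proposition 2:**

(a) Every breakpoint lies in $\mathcal U$. For n≥2 we have J(1)≥n/2, and Δ(k)=0 for k≥κ⁻(1).

(b) Let λ∈Λ=[2,A] be rational with denominator q. There is a rooted tree $C_\lambda$, whose root is a hub, with the following property. However further nodes are attached through its root, it contains a branch R with $J_R(\lambda)=q$ which has a set of $\kappa_R^-(\lambda)+j$ medians of excess {jλ}, for each j=0,…,q.

**Proof:** (a) For λ<1 only V is optimal. For λ=1 the optimal sets are the dominating sets. They are closed under adding nodes, and one of them has size at most n/2. For 1<λ<2 it pays to open any node at distance 2 or more from the medians, so only minimum dominating sets are optimal.

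(b) Write λ=a+θ with a=⌊λ⌋. If θ=0, let R be a star on a nodes whose centre is adjacent to the root hub. Its least cost is 2a−1 with no median and a−i with i≥1 medians. The optimal sizes are therefore 0 and 1.

Let θ>0. Put ξ₁=1 and $\xi_i=\lfloor i\theta\rfloor-\lfloor (i-1)\theta\rfloor$ for 2≤i≤q. Build a tree as follows.

1. Take the path $p_1,b_1,p_2,\dots,b_{q-1},p_q$, and subdivide each edge by a node called a *connector*.
2. Join each $p_i$ and each $b_i$ to a hub of its own.
3. Give $p_i$ exactly $a-2+\xi_i$ pendant leaves.
4. Give $b_i$ exactly a−2 pendant leaves, and a further neighbour $s_i$ with a−1 pendant leaves.

The root is the hub of $p_1$, and R is the branch at the root containing $p_1$.

Closing a connector, or a leaf of a hub, of $p_i$ or of $b_i$, raises the cost by at most 2<λ. So these nodes occur in no optimal set. A leaf of $s_i$ does not occur together with $s_i$, and otherwise it can be exchanged for $s_i$ without loss. Hence we need only consider medians at the hubs and at the nodes $p_i,b_i,s_i$.

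Let $x_i=1$ if $p_i$ is open and $x_i=0$ otherwise. We measure the objective relative to opening only the hubs. Apart from savings on connectors, opening $p_i$ contributes $\theta+1-\xi_i$. The choice at $b_i,s_i$, together with the savings on the two connectors next to $b_i$, contributes as follows.

| open nodes | contribution |
|---|---|
| neither | $-x_i-x_{i+1}$ |
| $s_i$ | $\lambda-2a-x_i-x_{i+1}$ |
| $b_i$ | $\lambda-2a-1$ |
| both | $\lambda-2a-1+\theta$ |

Since λ<2a and θ>0, exactly one of the two is opened, and the contribution is $\lambda-2a-1-x_ix_{i+1}$. Up to additive constants, the number of medians is $\sum x_i$ and the objective is

$$\sum_i(\theta+1-\xi_i)x_i-\sum_i x_ix_{i+1}.$$

A maximal run $x_i=\dots=x_j=1$ contributes {jθ} if i=1, and 1+{jθ}−{(i−1)θ}>0 if i>1. The only optimal vectors are thus all zeros and all ones, and an initial run of length j has excess {jθ}. //

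Such branches supply the cardinalities that the optimal sets skip. We record this in general form.

**Definition 2:** A branch R is a *(j,η)-adapter* at λ if $J_R(\lambda)\le j$ and R has a set of $\kappa_R^-(\lambda)+j$ medians with excess less than η.

**Lemma 3:** Let λ∈Λ and η>0. The number of k∈[κ⁻(λ),κ⁺(λ)] with Δ(k)≥η is at most J(λ). If there is a (j,η)-adapter at λ for every 1≤j<N, this number is at most the sum of those $J_B(\lambda)$ that exceed N.

**Proof:** Start from a smallest optimal set. Change the blocks to largest optimal sets one at a time, in order of nonincreasing jump. Every size reached has gap zero, which proves the first claim.

Suppose k is skipped when B is changed and $J_B\le N$. Then k exceeds the current size by some j with $0<j<J_B$. Every block of a (j,η)-adapter has jump at most j, so none of them has been changed yet. Using the adapter gives k medians with excess less than η. //

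Hubs are too rare in a random tree to be useful at large prices. We need configurations whose probability does not decrease with the scale. For the rest of this section,

$$\Lambda=[h^3,Ah^3],\qquad M=20A,\qquad 0<\delta\le \frac1{140M},$$

where A≥1 and h is a large integer.

Root T. The *fringe subtree* $T_v$ consists of v and its descendants. The *spine* of v is the path from v to the root. Deleting its edges leaves rooted trees $\tau_1=T_v,\tau_2,\dots$, and we say that the i-th node of the spine *carries* $\tau_i$. A family of rooted trees is *light* if it has at most δh² nodes in all, and the sum of their depths is at most δh³.

**Definition 3:** Let 0<w≤M. A *w-anchor* with *centre* u consists of three spine nodes u⁻,u,u⁺, in this order towards the root and within δh of one another. Each carries a tree of height at most δh and size in [wh², 3wh²/2]. A *gate* is a sequence of 3h consecutive spine trees with an M-anchor in its positions h+1,…,h+⌊δh⌋, the remaining trees forming a light family.

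Call S *good* if cost(S)=$Z_{IP}(|S|)$ and its excess at some λ∈Λ is at most h³/2. Optimal sets are good. For a good set:

- moving a median does not lower the cost;
- adding a median saves at most 2Ah³;
- deleting a median costs at least h³/2.

**Lemma 4:** Let Q be the union of the three trees of a w-anchor with centre u. Let S be good and ρ=d(u,S). If every median within ρ+4δh of u serves fewer than wh²/2 nodes outside Q, then u∈S.

**Proof:** Let x be a median nearest to u. All of Q is within 2δh of u. If ρ>4δh, moving x to u saves at least 3wh²(ρ−4δh) on Q and loses at most ρwh²/2 elsewhere. Hence ρ≤5δh.

Any other median serving a node of Q lies within ρ+4δh of u, and so within 14δh of x. It serves fewer than 5wh² nodes. Deleting it would cost less than 70wδh³≤h³/2. Therefore x serves all of Q.

If x≠u, the component of T−u containing x meets at most one of the three trees. Moving x one step towards u saves at least 2wh² on the other two, and loses less than 3wh²/2+wh²/2. This is impossible. //

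**Lemma 5:** The centre of the anchor of a gate belongs to every good set. In particular it is forced.

**Proof:** Adding the centre u shows that 3Mh²(ρ−4δh)≤2Ah³, so ρ+4δh≤h/2. A median within h/2 of u is at distance at least h/2 from both end nodes of the gate. It serves at most 4Ah² nodes beyond either end, since otherwise adding that end would save more than 2Ah³. It therefore serves at most (8A+δ)h²<Mh²/2 nodes outside Q. Apply Lemma 4. //

The next configuration is a large-scale version of the tree with spokes in [1]. A *type* is a pair (P,β), with P≥2 an integer and 1≤β≤A. For a given type put

$$w=\frac{2\beta}{15},\qquad \mu=\frac{\beta}{1000P},\qquad L=1000P-1,$$

so that μL=β−μ. The *window* of the type is the set of λ∈Λ with |λ/h³−β|≤μ/2. We take δ small in terms of A and P, and then h large.

A *leg* is a rooted tree with a node e at depth Lh such that:

- the fringe subtree of e has height at most δh and size in [μh²,(μ+δ)h²];
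- the other trees on the spine of e within the leg form a light family.

**Definition 4:** The first 4h trees of a spine form a *switch* of type (P,β) if the following hold.

1. The first ⌊δh⌋ positions contain P legs and a w-anchor u⁻,u,u⁺. The other trees among the first h form a light family.
2. The last 3h trees form a gate, with anchor g⁻,g,g⁺.
3. The integers $d_1=d(u,g)$ and $d_2=d_1-2d(u,u^+)$ are coprime.
4. The sizes $m_1,m_2,m_3$ of the trees carried by u,u⁺,g⁻ have sum in [(M+3w)h², (3M/2+2w)h²].

The three trees in condition 4 are the *tuning trees*. When their total size is fixed, condition 4 allows $(m_1,m_2)$ to be any integer point of the square $\Sigma=[wh^2,3wh^2/2]^2$. The branch of the switch is the component R of T−g containing u.

**Lemma 6:** A switch has an associated integer G with the following properties.

(a) For λ in the window, every subset of R with excess at most μh³/4 has size 1 or P.

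(b) For λ in the window, $\min_S\{\mathrm{cost}_R(S)+\lambda|S|\}=\min\{C_0+\lambda,\ C_0-G+P\lambda\}$. Here $C_0$ and $C_0-G$ are the costs of two fixed sets, of sizes 1 and P.

(c) Let only the tuning trees vary, with fixed total size. Then G depends only on $(m_1,m_2)$, and takes each value at O(h) points of Σ. Each integer z with |z/h³−(P−1)β|≤Pμ is taken at Ω(h) points.

**Proof:** Let ν=λ/h³. Let Wh² be the total size of the trees of the w-anchor, and let $e_1,\dots,e_P$ be the distinguished nodes of the legs. For S⊆R write $\bar d(v)=d(v,S\cup\{g\})/h$. Uniformly in S,

$$\frac{\mathrm{cost}_R(S)+\lambda|S|}{h^3}=\nu|S|+W\bar d(u)+\mu\sum_i\bar d(e_i)+O(\delta), \tag{2}$$

where the constant depends only on A and P. We omit terms O(δ) in the following comparison. The set {u} has value ν+PμL, and $\{e_1,\dots,e_P\}$ has value Pν+2W. Also

$$\mu L\le\nu-\mu/2,\qquad \mu(L+2)\ge\nu+\mu/2.$$

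Call a median of S *central* if it is within 3h of u. Let t be the number of legs containing a noncentral median. Suppose S has excess at most μh³/4.

*No central median.* Then $\bar d(u)=2$, and each of the other P−t legs has $\bar d(e_i)\ge L+2$. The value is at least

$$P\nu+2W+(|S|-t)\nu+(P-t)\mu/2.$$

Hence |S|=t=P.

*At least two central medians.* The value is at least 2ν+Pμ(L−3). This exceeds the value of {u} by ν−3Pμ, which is too much.

*One central median, at distance rh from u.* Then $\bar d(u)\ge r/2$, and each of the other P−t legs has $\bar d(e_i)\ge L-r$. Since t≤|S|−1, the value is at least

$$\nu+P\mu L+(|S|-1)\mu/2+(W/2-P\mu)r.$$

As W≥2β/5, we get |S|=1 and r<1/2. This proves (a).

Suppose that S is optimal in the last case, and extend it to an optimal set of T. Outside the w-anchor trees, the central median serves only nodes of legs and of light trees. There are at most (Pμ+O(δ))h²<wh²/2 of these. Lemma 4 gives S={u}.

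Let $C_0=\mathrm{cost}_R(\{u\})$. Let $C_1$ be the least cost of a set consisting of one noncentral median in each leg. Then (b) holds with $G=C_0-C_1$.

The tree at g⁻ is served by g in both solutions. The trees at u and u⁺ are served by u in the first and by g in the second. Therefore

$$G=G_0-d_1m_1-d_2m_2,$$

where $G_0$ does not depend on the tuning trees. By (2),

$$G/h^3-(P-1)\beta=7.5w-P\mu-2W+O(\delta).$$

The right side exceeds Pμ at $m_1=m_2=1.1wh^2$, and is below −Pμ at $m_1=m_2=1.4wh^2$. For the stated z, the line G=z thus meets Σ in a segment of length at least 0.1wh². Since $d_1,d_2$ are coprime and of order h, every line G=z with z an integer has integer points spaced Θ(h) apart. This proves (c). //

## 3. Probabilistic Analysis

Now T is uniform among the labelled trees on n nodes, with a uniform root. "With high probability" means with probability tending to 1. The letters c and C denote positive constants. They may depend on fixed parameters such as A, δ and the types, but not on n, h or K.

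For an unlabelled rooted tree t put $\pi(t)=e^{-|t|}/|\mathrm{Aut}\,t|$. This is the law of the Galton–Watson tree with Poisson(1) offspring. Given its size, that tree has the shape of a uniform rooted labelled tree. Its size is m with probability $m^{m-1}e^{-m}/m!=\Theta(m^{-3/2})$.

Let $\omega_m=m^me^{-m}/m!$, with ω₀=1. This sequence is decreasing and of order $(m+1)^{-1/2}$. There are $m^m$ rooted labelled trees on m nodes with a marked node, and they correspond to sequences of spine trees [6]. Hence, for the spine of a uniform node v,

$$\Pr(\tau_1=t_1,\dots,\tau_\ell=t_\ell)=\frac{\omega_{n-\sigma}}{\omega_n}\prod_{i\le\ell}\pi(t_i),\qquad \sigma=\sum_i|t_i|\le n. \tag{3}$$

The event includes the existence of these ℓ trees.

The next lemma is standard; see [3] for fixed shapes.

**Lemma 7:** Let $\mathcal C_n$ be a class of rooted trees with maximum size o(n), none a proper fringe subtree of another, and let $n\pi(\mathcal C_n)\to\infty$. The number of fringe subtrees of T in $\mathcal C_n$, divided by $n\pi(\mathcal C_n)$, tends to 1 in probability.

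**Proof:** By Cayley's formula, the expected number of ordered r-tuples of disjoint fringe subtrees with shapes $t_1,\dots,t_r$ is

$$n(n-\sigma)^{r-1}\frac{\omega_{n-\sigma}}{\omega_n}\prod_i\pi(t_i)=(1+o(1))\,n^r\prod_i\pi(t_i).$$

Use r=1,2 and Chebyshev's inequality. //

**Lemma 8:** For large h, a sequence of 3h independent trees with law π is a gate with probability at least c. A sequence of 4h such trees is a switch of a given type with probability at least c.

**Proof:** The height of a uniform rooted tree on m nodes, divided by √m, has a limit law which gives positive mass to every interval (0,x) [10]. So, uniformly for m between fixed positive multiples of h²,

$$\pi(\text{size}=m,\ \text{height}\le\delta h)=\Theta(h^{-3}). \tag{4}$$

Next, O(h) independent trees form a light family with probability at least c. Indeed, for fixed b, the total size of ⌈bh⌉ trees divided by h² tends to a positive stable law of index 1/2, whose density is positive on (0,∞). The mean depth in a uniform rooted tree on m nodes is at most 2√m. Given sizes with sum at most δh², the expected sum of depths is therefore at most $2\delta^{3/2}h^3\le\delta h^3/2$, and Markov's inequality applies.

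By (4), the trees allowed at a node of an anchor have π-measure at least c/h. The same holds for legs. To see this, note that under π the expected number of nodes whose whole spine is $(t_1,\dots,t_\ell)$ equals $\prod\pi(t_i)$. The node e of a leg is unique, because its depth is fixed and its fringe subtree contains more than half of the leg.

A gate has r=3 anchor trees, and a switch has r=P+6 anchor trees and legs. There are Ω(h^r) choices for their positions. This remains true under condition 3, since a positive proportion of the choices have $d_1$ odd and coprime to d(u,u⁺). Condition 4 holds whenever $(M+w)h^2\le m_3\le(3M/2-w)h^2$. Each choice of positions has probability Ω(h^{−r}), and different choices give disjoint events. //

We next show that most of the total jump comes from blocks with few medians.

**Lemma 9:**

(a) For λ≥1, $E\,\kappa^+(\lambda)\le 1+Cn\lambda^{-2/3}$, with C absolute.

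(b) Let Λ=[h³,Ah³] with h large, or let Λ=[2,A] with A an integer and h=1. For N≥1,

$$E\sum_B X_B\mathbf 1[X_B>N]\le 2+CN^{-1/5}\,n/h^2,$$

where C depends only on A.

**Proof:** (a) Put $s=\lambda^{2/3}$. Work from the leaves upwards. Open v whenever $T_v$ has at least s unserved nodes, and let v serve them. Finally open the root. This uses at most 1+n/s medians, and at most min(|T_v|,s) nodes use the edge above v.

For uniform v, (3) gives $\Pr(|T_v|=m)\le Cm^{-3/2}$ for m≤n/2, and $\Pr(|T_v|>n/2)\le Cn^{-1/2}$. So the expected cost is at most Cn√s. Now use λκ⁺(λ)≤F(λ).

(b) Let D(v) be the distance from v to the first node of its spine that is forced or is the root. A group of 3h independent spine trees forces one of its spine nodes with probability at least c. In the first case this follows from Lemmas 5 and 8. In the second it suffices that one tree is a star with A leaves.

If D(v)≥2ℓ, neither the first ℓ spine trees nor the next ℓ contain such a group. One of these two sequences has total size at most n/2. Formula (3) is symmetric in the $t_i$, and $\omega_{n-\sigma}/\omega_n\le C$ for σ≤n/2. Hence, for uniform v,

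$$\Pr(D(v)\ge2\ell)\le C(1-c)^{\lfloor \ell/(3h)\rfloor},\qquad\text{so}\qquad E\,D(v)^2\le Ch^2.$$

In a block B, compare an optimal set with the empty set, or with the root alone if B contains it. This gives

$$X_B\le \mathbf 1[\text{root}\in B]+h^{-3}\sum_{v\in B}D(v)=Y_B+Y'_B,$$

where $Y_B$ collects the terms of the sum with D(v)≤rh, and $r=N^{1/5}$. Considering which of $Y_B,Y'_B$ is larger, we get

$$X_B\mathbf 1[X_B>N]\le 2Y'_B+4Y_B^2/N.$$

The moment bound gives $E\sum Y'_B\le1+Cn/(rh^2)$.

Two nodes counted in the same $Y_B$ are within 2rh of each other. The expected number of ordered pairs at distance j is $(j+1)n^{-j}\,n!/(n-j-1)!\le(j+1)n$. Therefore

$$E\sum Y_B^2\le (r/h^2)^2\cdot 9r^2h^2n=9r^4n/h^2,$$

and (b) follows. //

We can now treat k proportional to n. Let q(λ) be the denominator of λ in lowest terms.

**Theorem 10:** There are constants ψ(λ)>0, for $\lambda\in\mathcal U$, with sum 1 and with the properties below. Define

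$$I_\lambda=\Big(\sum_{\lambda'>\lambda}\psi(\lambda'),\ \sum_{\lambda'\ge\lambda}\psi(\lambda')\Big).$$

These disjoint open intervals cover almost all of (0,1).

(a) If k/n→α∈$I_\lambda$, then with high probability $Z_{LP}(k)-Z_{LP}(k+1)=\lambda$ and $Z_{IP}(k)=\lceil Z_{LP}(k)\rceil$.

(b) In the same situation, with q=q(λ), we have Pr(Δ(k)=j/q)→1/q for j=0,…,q−1.

(c) The proportion of k∈{1,…,n} with $Z_{IP}(k)=\lceil Z_{LP}(k)\rceil$ tends to 1 in probability. The proportion with $Z_{IP}(k)=Z_{LP}(k)$ tends in probability to $\sum_\lambda\psi(\lambda)/q(\lambda)$, which lies strictly between 1/2 and 1.

**Proof:** *Convergence of F.* Fix λ. For a rooted tree t whose root has subtrees $t_1,\dots,t_r$, put $f(t)=F_t(\lambda)-\sum F_{t_i}(\lambda)$, where $F_t$ is the function F of the tree t. Opening the root of t, or the roots of the $t_i$, shows that |f(t)|≤λ(1+r). Also $F(\lambda)=\sum_v f(T_v)$.

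By Lemma 7, the terms with $|T_v|\le s$, summed and divided by n, converge in probability for each s. The sum of 1+r over all nodes is 2n−1, and the π-mean of 1+r is 2. So the remaining terms are negligible as s→∞. Thus F(λ)/n tends in probability to a constant φ(λ). By concavity, $\kappa^\pm(\lambda)/n\to\varphi'(\lambda)$ wherever φ is differentiable.

*The jumps concentrate on finitely many prices.* Given ε>0, there is a finite set $\mathcal U_\varepsilon\subset\mathcal U$ with

$$\limsup_n\ \frac1n\,E\sum_{\lambda\notin\mathcal U_\varepsilon}J(\lambda)\le\varepsilon. \tag{5}$$

Indeed, Lemma 9(a) handles the prices above a large integer A. If λ∈[2,A] has denominator greater than N, every nonzero $J_B(\lambda)$ exceeds N. So (1) and Lemma 9(b) handle these prices when N is large. Only finitely many elements of $\mathcal U$ remain.

Given $\lambda\in\mathcal U$, enclose it between points of differentiability so close that they enclose no other point of $\mathcal U_\varepsilon$. Letting ε→0 in (5) shows that κ⁺(λ)/n→φ′(λ−) and κ⁻(λ)/n→φ′(λ+) in probability. Let ψ(λ) be the difference of these limits.

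We have $\sum J(\lambda)=n-1$ and $\kappa^-(\lambda)=1+\sum_{\lambda'>\lambda}J(\lambda')$. Hence (5) shows that $\sum\psi(\lambda)=1$, and that the two limits are the endpoints of $I_\lambda$. Proposition 2 and Lemma 7 give ψ(1)≥1/2 and ψ(λ)≥q(λ)π($C_\lambda$)>0 for λ≥2.

*Rounding up.* Fix $\lambda\in\mathcal U$. We claim that with high probability

$$\Delta(k)<1\quad\text{for all }k\in[\kappa^-(\lambda),\kappa^+(\lambda)]. \tag{6}$$

For λ=1 the gap is zero by Proposition 2(a). Otherwise take Λ=[2,A] containing λ. With high probability T has at least cn disjoint fringe copies of $C_\lambda$. By Lemma 9(b), $\max_B X_B/n\to0$ in probability.

Start from a smallest optimal set. Change the blocks outside the branches R of these copies to largest optimal sets, one at a time, stopping before the size would exceed k. The number of medians still missing is at most q times the number of copies. This holds if we stopped early because the jump of each block is o(n). It holds otherwise because k≤κ⁺(λ).

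Supply the missing medians q at a time at no excess, and supply the remainder j<q in one further copy. The total excess is {jλ}<1. This proves (6), and with Lemma 1 it proves (a).

*The residue.* For (b) we may assume λ≥2. With high probability Δ(k)={λk−F(λ)}. It suffices to show that the integer qF(λ) is asymptotically uniform modulo q.

Consider two shapes with 2A+2 nodes. The first is a root with 2A+1 leaves. The second is a root with A leaves and one further child that has A leaves. Hubs are forced, so replacing a fringe copy of the first shape by the second raises F(λ) by exactly λ−1.

Condition on T except for which of the two shapes appears at each place where one of them does. The number of these places tends to infinity by Lemma 7. The number having the second shape is binomial, with a fixed parameter in (0,1), and so is asymptotically uniform modulo q. Since q(λ−1) is coprime to q, (b) follows.

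*Counting.* Under (6), Δ(k)=0 exactly when F(λ)−λk is an integer. This holds for one residue class of k modulo q. Summing over $\mathcal U_\varepsilon$ and using (5) proves (c). The strict bounds follow from ψ(1)≥1/2, ψ(2)>0 and ψ(5/2)>0. //

When k=o(n) the price grows with n, and we use switches in place of the trees $C_\lambda$.

**Lemma 11:** Fix A and finitely many types. Let h→∞ and n/h²→∞. One can select disjoint switches in T, using additional randomness, with the following properties.

(a) With high probability there are at least cn/h² of each type.

(b) Let $\mathcal F$ record the shape of T and the selection, except for the tuning trees, of which only the total size in each switch is recorded. Given $\mathcal F$, the triples of tuning trees are independent.

(c) For a switch of type (P,β), $\Pr(G=z\mid\mathcal F)\le Ch^{-3}$ for all z. Also $\Pr(G=z\mid\mathcal F)\ge ch^{-3}$ for each integer z with |z/h³−(P−1)β|≤Pμ.

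**Proof:** Choose an integer m=Θ(h²) larger than any switch of the given types. A *slot* is a fringe subtree of size in [m,2m) whose parent has a fringe subtree of size at least 2m.

Consider the trees whose root has exactly two subtrees, both of size in [m,3m/2). This class has π-measure Θ(1/m). By Lemma 7 there are Ω(n/h²) slots with high probability.

Slots are defined by sizes alone. So, given their node sets and the rest of T, they are independent uniform rooted trees. Divide them evenly among the types, and mark a uniform node in each. Select a switch when the first 4h spine trees of the marked node within the slot form one of the assigned type.

Apply (3) to the slot. Since ω is decreasing, Lemma 8 shows that each slot succeeds with probability at least c. This gives (a) and (b).

By (3), the conditional law of a triple of tuning trees is proportional to the product of their π-weights. By (4), each integer point of Σ then has probability Θ(h⁻⁴). Now (c) follows from Lemma 6(c). //

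**Theorem 12:** Let K=K(n)≤n tend to infinity, and let k be uniform in {1,…,K} and independent of T. Put $\Gamma=n^{3/2}/K^{5/2}$.

(a) If η=η(n)≥1 and η/Γ→∞, then Pr(Δ(k)≥η)→0.

(b) There is an absolute constant $c_*>0$ such that, if $K\le c_*n^{3/5}$, then $\liminf\Pr(\Delta(k)\ge c_*\Gamma)\ge c_*$.

(c) $\Pr(Z_{IP}(k)=\lceil Z_{LP}(k)\rceil)\to1$ if and only if $K/n^{3/5}\to\infty$.

**Proof:** (a) By passing to subsequences, we may assume that K/n is bounded away from zero or tends to zero. Theorem 10(c) settles the first case. Assume K=o(n), and fix ε>0.

Lemmas 5 and 11, with A=1 and one type, give an absolute constant $c_0$ such that $\kappa^-(h^3)\ge c_0n/h^2$ with high probability. Take $h=\lfloor\sqrt{c_0n/K}\rfloor$. Then κ⁻(h³)≥K with high probability, n/h²=Θ(K) and h³/K=Θ(Γ).

By Lemma 9, choose A and then N such that, for large n,

$$E\,\kappa^+(Ah^3)\le\varepsilon K,\qquad E\sum_BX_B\mathbf 1[X_B>N]\le\varepsilon K. \tag{7}$$

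For each P=2,…,N choose finitely many types whose windows cover Λ=[h³,Ah³], and apply Lemma 11. By decreasing η, we may assume that it is a positive integer at most μh³/2 for all these types, while still ηK/h³→∞.

Let λ∈Λ and 1≤j<N. Consider a switch with P=j+1 whose window contains λ. By Lemma 6, its branch is a (j,η)-adapter at λ whenever 0≤jλ−G<η. There are η such values of G, so this has conditional probability at least cη/h³.

Call λ *deficient* if for some 1≤j<N there is no (j,η)-adapter at λ. Condition on $\mathcal F$ satisfying Lemma 11(a), and also on the tuning trees of any one switch. A given λ∈Λ is then deficient with probability at most

$$\zeta=N(1-c\eta/h^3)^{cn/h^2-1}=o(1).$$

The breakpoints themselves are random, so we separate them by origin. Write $J=J_{\rm out}+\sum_iJ_{R_i}$, where the $R_i$ are the branches of the switches. The gate centres are forced for every choice of tuning trees. So, on Λ, the function $J_{\rm out}$ is determined by $\mathcal F$, and $J_{R_i}$ is determined by $\mathcal F$ and the i-th triple. Conditioning separately for each term, on the event of Lemma 11(a) the sum of J(λ) over deficient λ contributes at most

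$$\zeta\,E\,\kappa^+(h^3)=o(K)$$

in expectation.

Every k between κ⁺(Ah³) and κ⁻(h³) lies in [κ⁻(λ),κ⁺(λ)] for some λ∈Λ. By Lemma 3, (1) and (7), the expected number of k≤K with Δ(k)≥η is at most 2εK+o(K). This proves (a).

(b) Take A=2 and the single type (3,3/2). Let $h=\lceil\sqrt{bn/K}\rceil$, where the constant b is so large that Eκ⁺(h³)≤K/4 for large n. Then

$$\Pr(\kappa^+(h^3)\le K-3)\ge2/3. \tag{8}$$

Put $\eta=c_1h^3/K$, with $c_1$ a small constant. For large n we have η≤μh³/4.

For the i-th switch, the *outside problem* is the problem on $T-R_i$ with the gate centre g required to be a median. It is determined by $\mathcal F$ and the other triples. Let $O_i$ be the event that its optimal sets at price h³ have at most K−3 medians. This event contains the event in (8). On $O_i$ the outside problem has at most K breakpoints in Λ.

Put $\lambda_i=G_i/2$. Call the switch *isolated* if $O_i$ holds, $\lambda_i$ lies in the window, and the outside problem has no breakpoint in $[\lambda_i-\eta,\lambda_i+\eta]$. For $\lambda_i$ in the window this interval lies in Λ. By Lemma 11(c), given $\mathcal F$ and other triples for which $O_i$ holds, the switch is isolated with probability at least

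$$c_2-CK(4\eta+1)h^{-3},$$

where $c_2>0$ is absolute. This is at least $c_2/2$ when $c_1$ and $K/n^{3/5}$ are small enough. By (8) and Lemma 11(a), the expected number of isolated switches is Ω(K).

Take an isolated switch. The outside problem has a set $S_0$, of size κ≤K−3, that is optimal throughout $[\lambda_i-\eta,\lambda_i+\eta]$. Comparing with $S_0$ at the two ends of this interval shows that an outside set of any other size has excess at least η at $\lambda_i$. By Lemma 6, the optimal sizes in $R_i$ at $\lambda_i$ are 1 and 3. Hence

$$\kappa^-(\lambda_i)=\kappa+1,\qquad \kappa^+(\lambda_i)=\kappa+3.$$

Suppose Δ(κ+2)<η. A cheapest set of κ+2 medians is then good, so it contains g by Lemma 5. Its excess is the sum of its excesses inside and outside $R_i$. By Lemma 6(a) it has 1 or 3 medians inside, and therefore κ±1 outside. Its excess is then at least η, a contradiction.

So Δ(κ+2)≥η. Distinct isolated switches have distinct prices $\lambda_i$, because each price is a breakpoint of the other's outside problem. They therefore give distinct values κ+2≤K. Since η=Θ(Γ), (b) follows for a sufficiently small $c_*<1$.

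(c) If K/n^{3/5}→∞, then Γ→0 and (a) applies with η=1.

Otherwise K=O(n^{3/5}) along a subsequence. Apply (b) to $K'=\min\{K,\lfloor c_*n^{3/5}\rfloor\}$. The gap it gives is at least $c_*^{-3/2}>1$. Since K′/K is bounded away from zero, so is Pr(Δ(k)≥1) along that subsequence. //

Theorem 12 concerns a typical k. It does not decide whether rounding up is correct simultaneously for all k well above n^{3/5}.
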